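# Nonnegative, Additive and Continuous Decomposition of Multivariate Information in Finite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial information decomposition of Williams and Beer divides the information that several variables provide about a target into nonnegative atoms. These atoms are not additive: two independent systems, analyzed together, can display redundancy and synergy that neither possesses. Here we prove that, for any number of variables with finitely many outcomes, the same lattice carries a decomposition that is nonnegative, additive over independent subsystems, continuous on the closed probability simplex, and invariant under relabeling. To our knowledge, this combination was previously available only for two source variables. We first represent part of the mutual information by matrices that form a direct sum when independent systems are combined. We then decompose these matrices by their eigenvalues, and repeat the procedure on the remainder until no ambiguity is left. The atoms are defined by a limit and depend on the whole joint distribution, so the redundancy of two sources can depend on a third. A known counterexample shows that this dependence is unavoidable for a nonnegative, additive and label-invariant decomposition.

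## I. Introduction

Much of the usefulness of information theory rests on the fact that information from independent systems adds. Entropy and mutual information give the same totals whether two unrelated experiments are analyzed separately or side by side. It is natural to expect this also of the finer quantities that describe how information is shared among many variables.

The standard framework for such quantities is due to Williams and Beer [1]. They arranged the possible combinations of redundancy and synergy in a lattice, and proved that their redundancy measure $I_{\min}$ induces nonnegative atoms for any number of variables. These atoms do not add. If the target consists of two independent bits and each of two variables copies one of them, then each subsystem has only unique information. Yet $I_{\min}$ assigns to the whole one bit of redundancy and one bit of synergy [2, 3].

For two source variables the defect has been repaired. The decomposition of Bertschinger et al. [4] is nonnegative, additive and continuous, and it is the only one with all three properties among those compared by Rauh et al. [5]. For more variables, the existing proposals each give something up (see [6] for a review). The nonnegative decompositions of [1, 7, 8] are not additive. Pointwise decompositions allow negative atoms [9, 10]. The closest earlier results are those of Ay et al. [11] and Matthias et al. [12]. The former is nonnegative and additive, but uses a different lattice with fewer terms. The latter is nonnegative on the full lattice and obeys a chain rule in the target, but depends on how the target is written as an ordered list of components. Moreover, nonnegativity is incompatible with the usual remedy for the copy example, the identity axiom, once that axiom is imposed on every pair among three variables and labels are ignored [12, 13]. This has been taken as a reason to abandon the lattice [14].

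Here we show that the lattice can be kept. For any number of finite variables, we construct a decomposition on it that is nonnegative, additive, continuous and invariant under relabeling. It also gives no unique information to a source that is a garbling of another, and it satisfies the identity axiom in systems with two source variables. As in the general definition used in [12], its atoms are functions of the whole joint distribution. Unlike $I_{\min}$, therefore, its redundancy cannot always be computed from the target and the listed sources alone. We close by explaining why additivity forces this.

## II. The Structure of Composite Systems

A *system* $p$ is a joint distribution of a target $S$ and a vector $\mathbf R=(R_1,\dots,R_n)$, all with finitely many outcomes. A *source* is a nonempty set $A\subseteq[n]=\{1,\dots,n\}$, and $R_A$ is the corresponding subvector. We take $R_\emptyset$ to be constant. Information is measured in nats, except in examples.

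The redundancy lattice $\mathcal A_n$ of [1] consists of the nonempty collections of sources in which no source contains another. We say that $A$ *reaches* $\alpha\in\mathcal A_n$ if $A$ contains a member of $\alpha$. In the notation of [1], this is $\alpha\preccurlyeq\{A\}$. Let $\uparrow\!\alpha$ be the set of sources that reach $\alpha$. Every nonempty family of sources that is closed under supersets equals $\uparrow\!\alpha$ for exactly one $\alpha$.

A *profile* is a vector $v$ indexed by sources, with $0\le v_A\le v_B$ whenever $A\subseteq B$. The profile of a system is $v(p)_A=I(S;R_A)$. A *splitting* of $v$ is a vector $\pi$ indexed by $\mathcal A_n$ such that

$$\pi_\alpha\ge0\quad\text{for all }\alpha,\qquad \sum_{\alpha\preccurlyeq\{A\}}\pi_\alpha=v_A\quad\text{for all }A. \tag{1}$$

In particular, its entries sum to $v_{[n]}$. A *decomposition* assigns a splitting of $v(p)$ to every system $p$. The redundancy of a collection of sources is then the sum of the atoms reached by all of them. It is symmetric, equals the mutual information for a single source, and cannot increase when a source is added to the collection. It is unchanged if the added source contains one already present.

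Two systems can be run independently and observed together. Their product $p\otimes p'$ has target $(S,S')$ and variables $(R_i,R_i')$, and its profile is $v(p)+v(p')$.

The theorem of Williams and Beer is that $I_{\min}$ induces a decomposition in the above sense. Our main result (Theorem 1 in Appendix B) is that there is a rule $\Pi$, defined for every $n\ge1$ and every finite system, with all of the following properties.

**(P1) Nonnegativity.** $\Pi(p)$ is a splitting of $v(p)$.

**(P2) Additivity.** $\Pi(p\otimes p')=\Pi(p)+\Pi(p')$.

**(P3) Continuity.** For fixed alphabets, $\Pi$ is continuous on the whole simplex, including its boundary.

**(P4) Invariance.** $\Pi$ is unchanged by relabeling the outcomes of any variable or adding outcomes of probability zero. Permuting the $R_i$ permutes the atoms accordingly. Appending a constant $R_{n+1}$ preserves the old atoms and gives zero to the new ones.

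**(P5) Garbling.** Suppose that $p(r_A|s)=\sum_{r_B}\kappa(r_A|r_B)\,p(r_B|s)$ for some channel $\kappa$ and all $s$ of positive probability. Then every atom reached by $A$ but not by $B$ is zero.

**(P6) Copying.** If every $R_i$ is a function of $S$, then every atom that contains no singleton source is zero. In particular, for $n=2$ and $S=(R_1,R_2)$, the redundancy is $I(R_1;R_2)$, as the identity axiom [2] requires.

It is tempting to obtain (P2) by factoring a system into irreducible parts and treating each separately. However, such factorizations are not unique. For example, the identity $(1+x+x^2)(1+x^3)=(1+x)(1+x^2+x^4)$ factors a distribution with weights $1,x,\dots,x^5$ in two ways (cf. [15]). Factorizations are also destroyed by arbitrarily small perturbations. We therefore need a continuous procedure that keeps independent subsystems apart without having to identify them.

## III. Measuring Information with Matrices

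Any profile can be split according to its level sets. Let $\Lambda(v)_\alpha$ be the length of the set of $t\ge0$ for which $\{A:v_A>t\}=\,\uparrow\!\alpha$. Explicitly,

$$\Lambda(v)_\alpha=\Big(\min_{A\in\uparrow\alpha}v_A-\max_{B\notin\uparrow\alpha}v_B\Big)_+ , \tag{2}$$

where an empty maximum is zero. The map $\Lambda$ is continuous. It satisfies Eq. (1) because $A$ belongs to the level set exactly when $t<v_A$. Applied to $v(p)$, it gives the minimum mutual information decomposition (see [7]). Applied to the specific informations $I(S=s;R_A)$ and averaged over $s$, it gives the decomposition of [1].

Both fail to be additive for the same reason. The contributions of two subsystems are summed before the nonlinear map $\Lambda$ is applied. Matrices allow these contributions to be kept in separate blocks.

A *matrix profile* is a family $M=(M_A)$ of real symmetric $d\times d$ matrices with $0\preceq M_A\preceq M_B$ whenever $A\subseteq B$, in the positive semidefinite order. For a real vector $g$ indexed by sources, let $\lambda_1(g)\ge\dots\ge\lambda_d(g)$ be the eigenvalues of $M(g)=\sum_Ag_AM_A$. We define

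$$\Gamma(M)=\mathbb E\sum_{k=1}^d\Lambda\big(\nabla\lambda_k(g)\big), \tag{3}$$

where $g$ is standard Gaussian. This is a splitting of the profile $(\operatorname{tr}M_A)_A$. It is continuous in $M$ and additive over direct sums (Lemma 2). A different joint spectrum, also additive over direct sums, was introduced for pairs of matrices by Heinävaara [16].

To extract matrices from a system, fix a set $A\subseteq[n]$ and a duration $\tau>0$. Let $W$ be a *replica* of $R_A$. That is, given $S$, it has the same distribution as $R_A$ and is independent of $\mathbf R$. Such replicas also appear in [17]. For outcomes $s,x$ of the target, let

$$D(s,x)=-\ln\sum_{r_A}\sqrt{p(r_A|s)\,p(r_A|x)}$$

be the Bhattacharyya distance. It may be infinite, but it is finite among the outcomes that are compatible with one value $w$ of the replica. Indeed, if $q_w(s)=p(s|w)$ and $q_w(x)$ are positive, then keeping only the term $r_A=w$ gives

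$$0\le D(s,x)\le-\tfrac12\ln p(s,w)-\tfrac12\ln p(x,w). \tag{4}$$

We represent each such $s$ by a vector $\varphi_w(s)$, with one coordinate for each outcome of $S$:

$$\varphi_w(s)_x=\sqrt{q_w(x)}\,\Big(D(s,x)-\sum_yq_w(y)D(s,y)\Big). \tag{5}$$

Here $x$ and $y$ range over the support of $q_w$, and the other coordinates are zero. The distances add over independent subsystems, and the centering makes the contributions of the subsystems orthogonal.

Now let $X=\varphi_W(S)$, and observe it through Gaussian noise:

$$Z_t=\sqrt t\,X+N,$$

where $N$ is a standard Gaussian vector independent of $(S,\mathbf R,W)$. This is the observation model of stochastic localization [18]. For each source $B$, put

$$M^w_B=\frac12\int_0^\tau\mathbb E\big[\operatorname{Cov}(X|Z_t,W)-\operatorname{Cov}(X|Z_t,R_B,W)\ \big|\ W=w\big]\,dt. \tag{6}$$

These matrices form a matrix profile. By the relation between information and estimation error [19], their traces are $I(Z_\tau;R_B|W=w)$ (Lemma 3). Kong et al. [20] used the diagonal terms of this relation to distribute information over the pixels of an image. Here the representation is derived from the distribution itself, and the whole matrix is used.

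## IV. Additive Partial Information Decomposition

Since $(W,Z_\tau)$ is independent of $\mathbf R$ given $S$, the chain rule divides the information in every source $B$ into three parts:

$$I(S;R_B)=I(W;R_B)+I(Z_\tau;R_B|W)+I(S;R_B|W,Z_\tau). \tag{7}$$

The middle part is split by

$$G(p)=\sum_wp(w)\,\Gamma(M^w).$$

The other two parts belong to new systems. The *lower system* $Lp$ is the distribution of $(W,\mathbf R)$, with $W$ as target. The *upper system* $Up$ is the conditional distribution of $(S,\mathbf R)$ given $(W,Z_\tau)$, and is therefore random. Thus the *step* $(A,\tau)$ turns any continuous decomposition $F$ into another,

$$(\mathcal TF)(p)=F(Lp)+G(p)+\mathbb E\,F(Up). \tag{8}$$

The term $G$ is additive, and $L$ and $U$ take products to products (Lemma 4). Any failure of additivity is therefore confined to the two terms that still involve $F$.

These terms need not become small when steps are repeated. What becomes small is the freedom in splitting them. We measure this freedom by the *ambiguity*

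$$\iota(v)=\sum_A\iota_A(v),\qquad \iota_A(v)=\min\{v_A,\ v_{[n]}-v_A\}.$$

It vanishes when each source has all of the information or none of it, and any two splittings of $v$ differ by at most $2\iota(v)$ (Lemma 1). Steps with the source $A$ remove the ambiguity of $A$ in two ways. Repeated replicas retain only the common part of $S$ and $R_A$, in the sense of Gács and Körner [21], about which $A$ knows everything. A long observation leaves an upper system about which $A$ knows almost nothing. Formally, the quantities

$$a_k(p)=v(L^kp)_{[n]}-v(L^kp)_A,\qquad b_\tau(p)=\mathbb E\,v(Up)_A$$

tend to zero as $k,\tau\to\infty$, uniformly for fixed alphabets (Lemma 6).

It remains to arrange the steps in a way that does not depend on the distribution being analyzed. Let $\mathcal K_m$ be the set of systems with $n\le m$, at most $m$ outcomes for each $R_i$, and at most $m^m$ outcomes for $S$. Up to relabeling and adding null outcomes, this is a finite union of simplices, and it is closed under $L$ and $U$. Recursively, put

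$$\varepsilon_m=2^{-(2m+k_1+\dots+k_{m-1})},$$

and let $k_m$ and then $\tau_m$ be the least positive integers such that

$$a_{k_m}(p)\le\varepsilon_m,\qquad b_{\tau_m}(p)\le\varepsilon_m/k_m \tag{9}$$

for all $p\in\mathcal K_m$ and all sources $A$.

A *schedule* opens with the $n$ steps $(\{i\},1)$, in uniformly random order. It continues with blocks $m=1,2,\dots$, where block $m$ consists of $k_m$ copies of the step $(A_m,\tau_m)$. The sets $A_m$ are independent and uniform over all subsets of $[n]$. With $\mathcal T_j$ the operator of the $j$th step and $F_0(p)=\Lambda(v(p))$, our decomposition is

$$\Pi(p)=\mathbb E\ \lim_{j\to\infty}(\mathcal T_1\mathcal T_2\cdots\mathcal T_jF_0)(p), \tag{10}$$

where the expectation is over schedules. The proof shows that the limit does not depend on $F_0$, so one may equally well start from the decomposition of [1].

For an illustration, consider any product of systems in which each source has all of the information or none, such as copies, parities and perfect secret sharing schemes. Each factor has a unique splitting, concentrated on its collection of minimal informed sources. By (P2), $\Pi$ reports exactly these contributions, however the outcomes of the product are encoded. In particular, the two-bit copy receives one bit of unique information for each variable and nothing else. By (P3), these values persist approximately under small perturbations, even those that destroy the product structure.

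## V. Why Redundancy Must Depend on Context

The following argument is essentially that of Rauh et al. [13], with additivity in place of the identity axiom. Let $R_1,R_2$ be independent uniform bits, let $R_3=R_1\oplus R_2$, and let $S=(R_1,R_2)$. Each $R_i$ provides one bit about $S$, and all three together provide two. Write $\rho_{ij}$ for the redundancy of $\{i\}$ and $\{j\}$ under some splitting. An atom reached by $c$ of the three singletons is counted $c-\binom c2\le1$ times in $\sum_iI(S;R_i)-\sum_{i<j}\rho_{ij}$. Hence

$$\rho_{12}+\rho_{13}+\rho_{23}\ge1\text{ bit}. \tag{11}$$

Now replace any one of the variables by a constant. Up to relabeling, the other two, $R_i$ and $R_j$, form a two-bit copy. Every nonnegative, additive and label-invariant decomposition then gives them zero redundancy, although the distribution of $(S,R_i,R_j)$ has not changed. Thus, for every such decomposition, the redundancy of some pair depends on the third variable. This also shows why the decompositions of [1, 7, 8], whose redundancies have no such dependence, cannot be additive.

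In this example $\Pi$ uses no more pairwise redundancy than Eq. (11) demands. Suppose that the schedule opens with $\{i\}$, and let $j,k$ be the other indices. Then $W=R_i$ and $G=0$. The lower system has one unambiguous bit at $\{i\}\{jk\}$, and the upper system has one at $\{j\}\{k\}$. Averaging over $i$ gives $\frac13$ bit to each of six atoms. Each $\rho_{ij}$ is therefore $\frac13$ bit, and Eq. (11) holds with equality. By comparison, $I_{\min}$ gives a full bit to each pair.

The dependence on context also has a general limit. By (P2) and (P4), groups of variables that belong to independent subsystems are decomposed exactly as they would be on their own.

## VI. Discussion

We set out to learn whether the nonnegative decomposition of multivariate information can be made to respect independence. For finite systems it can, on the original lattice and for any number of variables, without losing continuity or invariance. Two facts made this possible. Part of the mutual information can be represented by matrices in which independent subsystems occupy orthogonal blocks, and the remainder can be refined until all of its splittings agree. It follows that the known obstruction for three variables does not set nonnegativity against additivity. It excludes only their combination with a label-invariant redundancy that ignores the other variables.

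Several questions remain. We do not claim that (P1)–(P6) determine $\Pi$, and a different schedule may give different atoms. We have not proved a converse to (P5). Finally, Eq. (10) is a limit whose parameters come from a compactness argument, and we give no closed form or efficient algorithm for general systems. Finding a simpler decomposition with the same properties, ideally one with an operational meaning, is a natural next problem.

## Appendix A: Standard Results

Besides elementary information theory and the convergence theorem for finite Markov chains, we use the following facts.

**(A1)** [19] If $X$ is a random vector with finitely many values and $N$ is an independent standard Gaussian vector, then

$$I(X;\sqrt\tau X+N)=\frac12\int_0^\tau\mathbb E\operatorname{tr}\operatorname{Cov}(X\,|\,\sqrt tX+N)\,dt.$$

**(A2)** [22] The sum of the $k$ largest eigenvalues of a real symmetric matrix $Y$ is the maximum of $\sum_{i\le k}u_i^{\mathsf T}Yu_i$ over orthonormal vectors $u_1,\dots,u_k$.

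**(A3)** [23, Theorems 24.5 and 25.5] A finite convex function on $\mathbb R^d$ is differentiable almost everywhere. If finite convex functions $f_j$ converge pointwise to a finite function $f$, then $\nabla f_j\to\nabla f$ at every point where $f$ and all the $f_j$ are differentiable.

**(A4)** (Dini) Continuous functions on a compact space that decrease pointwise to zero do so uniformly.

## Appendix B: Supporting Proofs

**Lemma 1.** *Any two splittings $\pi,\pi'$ of a profile $v$ satisfy $\|\pi-\pi'\|_1\le2\iota(v)$.*

*Proof.* We may assume $v_{[n]}>0$. Then $\{A:v_A>v_{[n]}/2\}=\,\uparrow\!\beta$ for some $\beta$. If $A\in\,\uparrow\!\beta$, the atoms not reached by $A$ have total mass $v_{[n]}-v_A=\iota_A(v)$. If $A\notin\,\uparrow\!\beta$, the atoms reached by $A$ have total mass $v_A=\iota_A(v)$. Every $\alpha\ne\beta$ is counted for some $A$. Thus both splittings have mass at least $v_{[n]}-\iota(v)$ at $\beta$. Since both have total mass $v_{[n]}$, the bound follows. ∎

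**Lemma 2.** *For every matrix profile $M$, $\Gamma(M)$ is a splitting of $(\operatorname{tr}M_A)_A$. The map $\Gamma$ is continuous, is invariant under simultaneous orthogonal conjugation, and satisfies $\Gamma(M\oplus M')=\Gamma(M)+\Gamma(M')$. If two sources satisfy $M_A\preceq M_B$, then $\Gamma(M)$ vanishes on the atoms reached by $A$ but not by $B$.*

*Proof.* By (A2), $f_k=\lambda_1+\dots+\lambda_k$ is convex in $g$. By (A3), all the $f_k$ are differentiable at almost every $g$. At such a point, let $u_1,\dots,u_d$ be any orthonormal eigenbasis of $M(g)$, ordered by decreasing eigenvalue. The linear function $h\mapsto\sum_{i\le k}u_i^{\mathsf T}M(h)u_i$ lies below $f_k$ and equals it at $g$, so the two have the same gradient there. Taking differences in $k$,

$$\big(\nabla\lambda_k(g)\big)_A=u_k^{\mathsf T}M_Au_k. \tag{B1}$$

Hence each $\nabla\lambda_k(g)$ is a profile, and these profiles sum to $(\operatorname{tr}M_A)_A$. This proves the first claim. The last claim follows from Eqs. (B1) and (2), and conjugation does not change the functions $\lambda_k$.

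For almost every $g$, Eq. (B1) holds for $M$, $M'$ and $M\oplus M'$ simultaneously. An eigenbasis for the direct sum is obtained by merging eigenbases for the summands. Its list of gradients is therefore the union of the two lists, which proves additivity.

Finally, let $M^{(j)}\to M$. The corresponding functions $f_k$ converge pointwise, so by (A3) the gradients of the eigenvalues converge for almost every $g$. They are uniformly bounded by Eq. (B1), and $\Lambda$ is continuous. Dominated convergence gives $\Gamma(M^{(j)})\to\Gamma(M)$. ∎

In Lemmas 3–5, a step $(A,\tau)$ is fixed.

**Lemma 3.** *Each $M^w$ is a matrix profile, and $G(p)$ is a splitting of the profile $\big(I(Z_\tau;R_B|W)\big)_B$. For every source $B$,*

$$\iota_B(v(Lp))+\mathbb E\,\iota_B(v(Up))\le\iota_B(v(p)). \tag{B2}$$

*Proof.* Condition on $W=w$. By the law of total covariance, further conditioning decreases the expected conditional covariance in the semidefinite order. Thus $M^w$ is a matrix profile. Applying (A1) once to $X$, and once to $X$ given each value of $R_B$, yields

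$$\operatorname{tr}M^w_B=I(X;Z_\tau)-I(X;Z_\tau|R_B)=I(R_B;Z_\tau).$$

The last equality holds because $Z_\tau$ is independent of $R_B$ given $X$. Lemma 2 and averaging over $w$ give the claim about $G$.

By Eq. (7), $v(p)$ is the sum of $v(Lp)$, $\mathbb E\,v(Up)$ and a profile. Since $\iota_B$ is the minimum of two linear functions that are nonnegative on profiles, Eq. (B2) follows. ∎

**Lemma 4.** *We have $G(p\otimes p')=G(p)+G(p')$ and $L(p\otimes p')=Lp\otimes Lp'$. Moreover, $U(p\otimes p')$ is distributed as $Up\otimes Up'$ with independent factors.*

*Proof.* The replica of the product is the pair $(W,W')$ of replicas, which gives the claim about $L$. Condition on its value $(w,w')$, and drop these subscripts. The target has distribution $q\otimes q'$, and its Bhattacharyya distance is $D(s,x)+D'(s',x')$. By Eq. (5), the outcome $(s,s')$ is represented by $J(\varphi(s),\varphi'(s'))$, where

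$$J(y,y')=y\otimes\sqrt{q'}+\sqrt q\otimes y'.$$

The vectors $\sqrt q$ and $\sqrt{q'}$ have unit length. By the centering in Eq. (5), $\varphi(s)$ lies in $V=(\sqrt q)^\perp$ and $\varphi'(s')$ lies in $V'=(\sqrt{q'})^\perp$. On $V\oplus V'$, the map $J$ is a linear isometry.

The component of the observation orthogonal to $J(V\oplus V')$ is independent noise and may be discarded. The same holds in each factor for the component orthogonal to $V$ or $V'$. In the coordinates given by $J$, what remains is $\sqrt t\,(X,X')$ plus standard Gaussian noise on $V\oplus V'$. This is the pair of observations of the two factors, with independent noises.

The two subsystems thus remain independent given the observations, which proves the claim about $U$. They also remain independent given the observations and $(R_B,R_B')$. All the conditional covariances in Eq. (6) are therefore block diagonal. Up to a common orthogonal conjugation and zero blocks, $M^{(w,w')}$ is the direct sum of the matrix profiles of the factors. Lemma 2 and averaging over $(w,w')$ give the claim about $G$. ∎

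**Lemma 5.** *For fixed alphabets, $G$ and $L$ are continuous on the closed simplex, and so is $p\mapsto\mathbb E\,F(Up)$ for every continuous $F$.*

*Proof.* We have $Lp(w,\mathbf r)=\sum_sp(s,w)p(s,\mathbf r)/p(s)$. Each term is at most $p(s)$, and so extends continuously by zero to $p(s)=0$. Thus $L$ is continuous.

Let $p_j\to p$, and let $\mathcal S$ be the target alphabet. If $p(w)=0$, the contributions of $w$ to $G(p_j)$ and $\mathbb E\,F(Up_j)$ have norms at most $p_j(w)\ln|\mathcal S|$ and $p_j(w)\max\|F\|$. Both tend to zero. So fix $w$ with $p(w)>0$, condition on $W=w$, and drop the subscript. Then $q_j\to q$. Call $s$ *persistent* if $q(s)>0$ and *fading* otherwise. Below, terms involving an outcome with $q_j(s)=0$ are omitted.

We first control the vectors $\varphi_j$. Put $\ell_j(s)=-\frac12\ln p_j(s,w)$. This is bounded for persistent $s$ and large $j$. For fading $s$ we have $q_j(s)\ell_j(s)^2\to0$, because $q_j(s)=p_j(s,w)/p_j(w)$ and $u\ln^2u\to0$ as $u\to0$. Suppose that $s$ is persistent. If $x$ is persistent, then $D_j(s,x)\to D(s,x)$. If $x$ is fading, then $\sqrt{q_j(x)}\,D_j(s,x)\to0$ by Eq. (4). Hence

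$$\varphi_j(s)\to\varphi(s)\quad\text{for persistent }s. \tag{B3}$$

For any $s$, Eq. (4) gives

$$\|\varphi_j(s)\|^2\le\sum_xq_j(x)D_j(s,x)^2\le2\ell_j(s)^2+2\sum_xq_j(x)\ell_j(x)^2.$$

The last sum is bounded, so

$$q_j(s)\|\varphi_j(s)\|^2\to0\quad\text{for fading }s. \tag{B4}$$

Next fix $t$ and a possibly empty set $B\subseteq[n]$. The joint density of $(S,Z_t,R_B)$ under $p_j$ is

$$f_j(s,z,r)=q_j(s)\,p_j(r|s)\,\gamma\big(z-\sqrt t\,\varphi_j(s)\big),$$

where $\gamma$ is the standard Gaussian density. It converges pointwise and in $L^1$ to the density $f$ under $p$. For persistent $s$ this follows from Eq. (B3), and for fading $s$ from $q_j(s)\to0$. In particular, the posterior of $S$ converges wherever $f(z,r)=\sum_sf(s,z,r)$ is positive. Moreover, if uniformly bounded functions $\psi_j(z,r)$ converge to $\psi$ on that set, then

$$\sum_r\int f_j(z,r)\psi_j(z,r)\,dz\ \longrightarrow\ \sum_r\int f(z,r)\psi(z,r)\,dz, \tag{B5}$$

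by $L^1$ convergence and dominated convergence.

Take $B=\emptyset$ and $t=\tau$. At a given $z$, the system $Up_j$ is the posterior of $S$ multiplied by $p_j(\mathbf r|s)$. The latter converges for persistent $s$, while the posterior of a fading $s$ tends to zero. Thus $Up_j\to Up$ at each $z$, and Eq. (B5) proves the claim about $F$.

For general $B$ and $t$, write

$$\mathbb E_j\operatorname{Cov}(X|Z_t,R_B)=\frac12\sum_{s,x}c_j(s,x)\big(\varphi_j(s)-\varphi_j(x)\big)\big(\varphi_j(s)-\varphi_j(x)\big)^{\mathsf T},$$

where $c_j(s,x)$ is the expected product of the posterior probabilities of $s$ and $x$. The terms with both outcomes persistent converge, by Eqs. (B3) and (B5). The other terms tend to zero by Eqs. (B3) and (B4), since $c_j(s,x)\le\min\{q_j(s),q_j(x)\}$. The norm of the whole matrix is at most $\sum_sq_j(s)\|\varphi_j(s)\|^2$, which is bounded independently of $j$ and $t$. Integrating over $[0,\tau]$ shows that $M^w$ is continuous at $p$. Lemma 2 then gives the continuity of $G$. ∎

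**Lemma 6.** *For a fixed source $A$ and fixed alphabets, $a_k\to0$ and $b_\tau\to0$ uniformly on the simplex.*

*Proof.* These functions are continuous by Lemma 5. By (A4), it suffices to show that they decrease to zero at each $p$.

Let $\mu$ be the distribution of $R_A$, restricted to its support, and put

$$K(r,w)=\sum_sp(s|r)\,p(w|s).$$

This transition matrix is reversible with respect to $\mu$ and has positive diagonal. Its communicating classes are thus closed and aperiodic. Hence $K^m(w,\cdot)\to\mu(\cdot\,|\,C(w))$, where $C(w)$ is the class of $w$.

The system $L^kp$ is the distribution of $(W_k,\mathbf R)$, where $\mathbf R,W_1,W_2,\dots$ is a Markov chain and $W_1=W$. The transition from $W_k$ to $W_{k+1}$ is the conditional distribution of $R_A$ given $W_k$. By induction and reversibility, $(R_A,W_k)$ has the symmetric distribution $\mu(r)K^{2^{k-1}}(r,w)$, and this transition is $K^{2^{k-1}}$. The transition from $W_1$ to $W_k$ is therefore $K^{2^{k-1}-1}$.

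Now $C(W_1)=C(R_A)$ almost surely. So the distribution of $W_k$ given $\mathbf R$ converges to $\mu(\cdot\,|\,C(R_A))$, which depends only on $R_A$. It follows that $a_k(p)=I(W_k;\mathbf R|R_A)\to0$. The sequence is nonincreasing by data processing.

For the second claim, Lemma 3 gives

$$b_\tau(p)=I(S;R_A|W,Z_\tau)=I(S;R_A|W)-\sum_wp(w)\operatorname{tr}M^w_A.$$

This is nonincreasing in $\tau$, since the integrand in Eq. (6) is positive semidefinite. Suppose that $\varphi_w(s)=\varphi_w(s')$. Then $D(s,x)-D(s',x)$ is constant for $x$ in the support of $q_w$. Setting $x=s$ and $x=s'$ gives $-D(s,s')=D(s,s')$. Thus $D(s,s')=0$, and $s$ and $s'$ induce the same distribution of $R_A$.

Consequently, $R_A$ is independent of $S$ given $(W,X,Z_\tau)$, and

$$b_\tau(p)=I(X;R_A|W,Z_\tau)\le H(X|W,Z_\tau).$$

The vector $X$ takes finitely many values, and $Z_\tau/\sqrt\tau\to X$ almost surely. By Fano's inequality, the right side tends to zero. ∎

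**Theorem 1.** *For every $n\ge1$ and every joint distribution $p$ of finite variables $(S,R_1,\dots,R_n)$, the limit in Eq. (10) exists for almost every schedule. The resulting function $\Pi$ of the joint distribution has properties (P1)–(P6). In particular, it is a nonnegative, additive, continuous and label-invariant decomposition on the redundancy lattice.*

*Proof.* With probability one, every source occurs as $A_m$ for infinitely many $m$. Fix such a schedule, and put $\Pi_j=\mathcal T_1\cdots\mathcal T_jF_0$.

By Eq. (7) and Lemmas 3 and 5, each $\mathcal T_j$ takes continuous decompositions to continuous decompositions. It also preserves invariance under relabeling and adding null outcomes. Indeed, these operations commute with $L$ and $U$, and they change the matrices $M^w$ only by permuting coordinates and adding zero blocks.

For a word $\omega\in\{L,U\}^j$, let $p_\omega$ be the random system obtained from $p$ by applying the indicated operations of steps $1,\dots,j$ in order. Let $G_i$ be the map $G$ of step $i$. Expanding Eq. (8), for any continuous decomposition $F$,

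$$(\mathcal T_1\cdots\mathcal T_jF)(p)=\sum_{i=1}^{j}\ \sum_{|\omega|=i-1}\mathbb E\,G_i(p_\omega)+\sum_{|\omega|=j}\mathbb E\,F(p_\omega). \tag{B6}$$

*The ambiguity vanishes.* Put

$$e_{j,A}(p)=\sum_{|\omega|=j}\mathbb E\,\iota_A(v(p_\omega)),\qquad e_j=\sum_Ae_{j,A}.$$

By Eq. (B2), $e_{j,A}$ is nonincreasing in $j$. Apply a block $m$ with $A_m=A$ to a single system $q\in\mathcal K_m$. The word consisting only of lower operations contributes at most $a_{k_m}(q)$ to the ambiguity of $A$. For $0\le i<k_m$, consider the words whose first upper operation follows exactly $i$ lower ones. By Eq. (B2), together they contribute at most

$$\mathbb E\,\iota_A\big(v(UL^iq)\big)\le b_{\tau_m}(L^iq).$$

By Eq. (9), the total is at most $2\varepsilon_m$.

If $p\in\mathcal K_m$, then all the $p_\omega$ lie in $\mathcal K_m$. The number of words before block $m$ is $2^{n+k_1+\dots+k_{m-1}}\le2^{-m}/\varepsilon_m$. Hence $e_{j,A}\le2^{1-m}$ on $\mathcal K_m$ from the end of that block onward. Every source occurs in infinitely many blocks, and every simplex lies in $\mathcal K_m$ for all large $m$. Therefore $e_j\to0$ uniformly on each simplex.

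*Convergence.* For $j'>j$, we have $\Pi_{j'}=\mathcal T_1\cdots\mathcal T_jF$, where $F=\mathcal T_{j+1}\cdots\mathcal T_{j'}F_0$ is a continuous decomposition. Equation (B6) and Lemma 1 give

$$\|\Pi_{j'}(p)-\Pi_j(p)\|_1\le2e_j(p).$$

So $\Pi_j$ converges uniformly on each simplex. Its limit $\Pi_\infty$ is a continuous decomposition, invariant under relabeling and adding null outcomes. The same estimate shows that any other continuous decomposition in place of $F_0$ gives the same limit.

*Additivity.* By Lemma 4 and induction, $(p\otimes p')_\omega$ is distributed as $p_\omega\otimes p'_\omega$ with independent factors. The first sum in Eq. (B6) is therefore additive. For the second, observe that $F_0(q\otimes q')$ and $F_0(q)+F_0(q')$ are both splittings of $v(q\otimes q')$. Lemma 1 gives

$$\|\Pi_j(p\otimes p')-\Pi_j(p)-\Pi_j(p')\|_1\le2e_j(p\otimes p').$$

The right side tends to zero, so $\Pi_\infty$ is additive.

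*Averaging.* The limit $\Pi_\infty(p)$ is a measurable function of the schedule, and its entries lie in $[0,\ln|\mathcal S|]$. Averaging preserves Eq. (1), additivity and label invariance. By dominated convergence it also preserves continuity. This proves (P1)–(P3) and the first part of (P4). The second part of (P4) holds because the distributions of the schedule and of $g$ are invariant under permutations of $[n]$.

*Constant variables.* Let $p^+$ be $p$ with a constant $R_{n+1}$ appended. Extend profiles by $v^+_B=v_{B\cap[n]}$, with $v_\emptyset=0$, and extend matrix profiles in the same way. Extend splittings by zero from $\mathcal A_n$ to $\mathcal A_{n+1}$. The level sets of $v$ and $v^+$ have the same minimal members, so $\Lambda(v^+)=\Lambda(v)^+$.

Also $M^+(g)=M(\tilde g)$, where $\tilde g_B=g_B+g_{B\cup\{n+1\}}$ for each source $B\subseteq[n]$. The vector $\tilde g/\sqrt2$ is standard Gaussian, and positive scaling does not change ordered eigenbases. Equation (B1) thus gives $\Gamma(M^+)=\Gamma(M)^+$.

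The step $(A,\tau)$ on $p^+$ uses the same $W$, $X$ and $Z_t$ as the step $(A\cap[n],\tau)$ on $p$. So its outputs $G$, $L$ and $U$ are the extensions of the outputs for $p$. A step with the empty set has $G=0$, $v(Lp)=0$ and $Up=p$, so its operator is the identity on decompositions. Intersecting a schedule for $n+1$ with $[n]$, and deleting the empty step from its opening, yields a schedule for $n$ with the correct distribution. Hence $\Pi(p^+)=\Pi(p)^+$, which completes (P4).

*Garbling.* Suppose that $A$, $B$ and $\kappa$ are as in (P5), and consider any step. The channel from the target to $\mathbf R$ is unchanged in $Up$, and in $Lp$ its rows are mixtures of the original rows. The hypothesis therefore holds, with the same $\kappa$, in every $p_\omega$.

In any such system, data processing gives $v_A\le v_B$. Moreover, with $\varphi_w$ fixed, $M^w_A$ depends only on the distribution of $(S,R_A)$ given $w$. We may thus compute it with $R_A$ generated from $R_B$ through $\kappa$, and the law of total covariance gives $M^w_A\preceq M^w_B$. By Eq. (2) and Lemma 2, every term of Eq. (B6) with $F=F_0$ vanishes on the atoms reached by $A$ but not by $B$. Passing to the limit and averaging proves (P5).

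*Copying.* Suppose that every $R_i$ is a function of $S$, and apply the step $(\{i\},1)$. Then $W=R_i$, and $D$ vanishes on the support of each $q_w$. Thus $X=0$, $G=0$, and $Up$ is $p$ conditioned on $R_i$. In the lower system, $v_{\{i\}}=v_{[n]}=H(R_i)$, so every splitting is supported on atoms that contain $\{i\}$.

The upper system again satisfies the hypothesis, and the argument repeats. After the $n$ opening steps, $\mathbf R$ is constant in the last upper system, whose profile is therefore zero. So for every $j\ge n$, $\Pi_j(p)$ is supported on atoms that contain a singleton, and the same holds for $\Pi(p)$. For $n=2$ and $S=(R_1,R_2)$, the synergy is then zero, and Eq. (1) gives the redundancy $H(R_1)+H(R_2)-H(R_1,R_2)=I(R_1;R_2)$. This proves (P6). ∎
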